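# Minimax-Optimal Cox Regression under Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Cox regression assumes that the recorded data lie within Wasserstein distance $\epsilon$ of the true data. We determine how accurately the regression coefficients can then be recovered. With $N$ subjects, $d$ covariates, a fraction $\eta$ of outliers and an order-one Wasserstein perturbation of size $\epsilon$, the minimax error is of order
$$\sqrt{d/N}+\eta+\epsilon^{2/3}.$$
For Wasserstein order $p$ and a baseline hazard of smoothness $s$, the exponent $2/3$ becomes $m/(m+1)$, where $m=(s+1)(p+1)$. The fractional exponent comes from covariate-dependent censoring at scheduled visits. Existing methods do not attain it: for $p=1$, the Cox estimator, its penalized variants and the Wasserstein DRL-Cox estimator can all be driven to error $\sqrt\epsilon$, however they are tuned. We attain the optimal rate, without knowing $\epsilon$ or $\eta$, by smoothing the risk sets and down-weighting crowded parts of the time axis. A near-linear-time version is optimal for bounded covariates. Without outliers, it is optimal up to a square-root logarithm in any dimension.

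**Data and Code Availability.** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

The coefficients of the proportional hazards model (Cox, 1972) determine the hazard ratios that a study reports and the order in which it ranks patients. They are often estimated from imperfect records. Dates are rounded, diagnoses are entered late, and covariates are measured with error. A Wasserstein constraint describes such errors without modeling them: every record may move, provided that the average displacement is small.

Jin, Wise and Paschalidis (2025) brought this description to Cox regression through *Distributionally Robust Learning (DRL)*. Their aim was to guarantee robustness against perturbations and outliers. That aim raises two questions. How much error does a perturbation of size $\epsilon$ force on every estimator? Does DRL, or any existing method, keep the error that small? We answer both.

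### 1.1. Related Works

Jin et al. (2025) freeze the risk sets at the training data and derive a conic program, called DRL-Cox. Their guarantee bounds the expected value of this modified loss, and does not bound the distance to the true coefficients. Hu and Chen (2024) use divergence-based DRL for fairness, and Kim, Jo and Chae (2026) treat subpopulation shift together with outliers.

Classical robust Cox estimators reweight the partial likelihood score to limit the effect of outliers (Bednarski, 1993; Sasieni, 1993). We borrow their device of placing the same covariate weight on the events and on the risk sets. Specific error mechanisms have also been analyzed, including noisy event times (Oh et al., 2018) and covariates contaminated by follow-up time (Akhmedov, 2026).

Minimax theory under Wasserstein contamination has been developed for uncensored problems (Zhu, Jiao and Steinhardt, 2022; Liu and Loh, 2021; Chao and Dobriban, 2023). Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) give algorithms that also tolerate outliers. The closest work is that of Chao and Dobriban. They show that the sample mean and least squares remain optimal, with error linear in $\epsilon$, while pointwise density estimation has a fractional exponent. The Cox coefficient behaves differently from their parametric examples. It is $\sqrt N$-estimable, yet its exponent is fractional even for bounded data, and the classical estimator has the wrong exponent. To our knowledge, its minimax rate under Wasserstein contamination was not previously known.

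We use three standard ideas: minimum-distance estimation and two-point lower bounds (Donoho and Liu, 1988), local polynomial fitting, and the selection rule of Lepski (1990).

### 1.2. Main Contribution

Our contributions are as follows.

1. We find the minimax rate jointly in $N$, $d$, $\eta$ and $\epsilon$, for every Wasserstein order and every hazard smoothness (Theorem 1). There are no logarithmic gaps, and the constants do not depend on $d$.
2. We give a version of the estimator that uses $O(Nd\log^2N)$ operations (Theorem 4).
3. We prove that Cox, penalized Cox and DRL-Cox are polynomially suboptimal, for every choice of tuning (Theorem 5).
4. We identify the cause of the fractional exponent (Theorem 6). With $J$ scheduled visits, the perturbation costs $\min\{(J+1)\epsilon,\epsilon^{m/(m+1)}\}$. With censoring independent of the covariates, it costs $\epsilon$.

Sec. 2 describes the model and the estimating function. Sec. 3 proves the main theorem and gives the tractable form. Sec. 4 compares estimators and censoring designs, and Sec. 5 discusses limitations.

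**Notational Conventions:** $\|\cdot\|$ is the Euclidean norm. For a function $b$ on $[0,1]$, $\|b\|_1$ is its $L^1$ norm and $\|b\|_{BV}$ is $\sup|b|$ plus its total variation. We write $Pg=\int g\,dP$, and a data-dependent $g$ is held fixed in this integral. The map $\operatorname{clip}$ projects $\mathbb R$ onto $[-1,1]$. Constants $c_i$ and $K_i$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $B,s,p$ introduced below.

## 2. Background Material

### 2.1. Cox Regression Model

A subject has covariates $x\in\mathbb R^d$, an event time $T$ and a censoring time $C$. The clean record is $z=(x,y,\zeta)$, with $y=\min(T,C)$ and $\zeta=\mathbf 1\{T\le C\}$. Fix $B\ge10$ and $s\ge0$, and let $\mathcal B=\{\beta:\|\beta\|\le B\}$. We consider all laws $P$ that satisfy the following conditions.

- **(A1)** Given $x$, the hazard of $T$ on $[0,1]$ is $\lambda(t)e^{\beta_*^\top x}$, with $\beta_*\in\mathcal B$ and $1/B\le\lambda\le B$. On every interval $I$, $\lambda$ is uniformly within $B|I|^s$ of a polynomial of degree at most $\lfloor s\rfloor$.
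- **(A2)** $C\in[0,1]$ is independent of $T$ given $x$, and $P(C=1\mid x)\ge1/B$.
- **(A3)** For every unit vector $v$, $\ P\exp\{(v^\top x/B)^2\}\le2$ and $\operatorname{Var}(v^\top x)\ge1/B$.

For $s=0$, (A1) imposes no smoothness. Condition (A2) allows censoring to depend on $x$ and to have atoms. The model implies
$$P[\zeta g(x,y)]=\int_0^1\lambda(t)\,P\big[g(x,t)e^{\beta_*^\top x}\mathbf 1\{y\ge t\}\big]\,dt. \tag{1}$$
In particular, observed event times have a density bounded by a constant. We also have
$$P(y=1\mid x)\ge B^{-1}\exp(-Be^{\beta_*^\top x}). \tag{2}$$

### 2.2. Wasserstein Contamination for the Cox Model

Let $z_1,\dots,z_N$ be independent draws from $P$, with empirical measure $\hat P$. Fix $p\in[1,\infty)$ and $\epsilon,\eta\in[0,1]$.

**Definition (Contamination).** An adversary sees the clean sample and returns records $\tilde z_i\in\mathbb R^d\times[0,1]\times\{0,1\}$, with empirical measure $\tilde P$. There must be a set $\mathcal O$ of at most $\eta N$ indices such that
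$$\frac1N\sum_{i\notin\mathcal O}\Delta_i^p\le\epsilon^p,\qquad \Delta_i:=\|\tilde z_i-z_i\|.$$

For $\eta=0$ this says, up to relabeling, that the order-$p$ Wasserstein distance between $\tilde P$ and $\hat P$ is at most $\epsilon$. Covariates, durations and event indicators may all be altered.

The *minimax error* $\mathcal R$ is the infimum of those $\rho$ for which some estimator, using only the $\tilde z_i$, satisfies $\Pr(\|\hat\beta-\beta_*\|>\rho)\le1/5$ for every $P$ and every adversary. Throughout,
$$m=(s+1)(p+1)\ge2.$$

### 2.3. Choice of Estimating Function

The following heuristic, for $p=1$ and $s=0$, motivates the construction. The Cox score compares each event with the mean covariate in its risk set. Suppose that subjects drop out at $k$ visits, and that this mean jumps by $1/k$ at each visit. Moving the events within distance $w$ of a visit across it costs $kw^2$ and shifts the score by $w$, which gives error $\sqrt{\epsilon/k}$. One can instead fade out the events near each visit. The weight needed has slope $k$, which gives error $k\epsilon$. The two errors meet at $k=\epsilon^{-1/3}$, where both equal $\epsilon^{2/3}$. Our estimating function combines the two responses without knowing the visit times.

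Fix $k\in\{2,4,8,\dots\}$ and put
$$\delta=k^{-m},\qquad h=\frac1{2k\lceil k^p\rceil},\qquad \tau=1-\frac1k .$$
Then $h\asymp k^{-(p+1)}$ and $h^{s+1}\le\delta$.

**Taper.** For $1\le j<k$, define the cell $I_j=[(j-1)/k,j/k]$ and
$$\varphi_j(t)=\big(1-k\operatorname{dist}(t,I_j)\big)_+,\qquad \tilde w_j=\frac1{1+k\tilde P\varphi_j(y)}.$$
Let $\tilde a(t)=\tilde w_j\,k\operatorname{dist}(t,\partial I_j)$ on $I_j$, and $\tilde a=0$ on $[\tau,1]$. This function is $k$-Lipschitz, lies in $[0,1]$, and is small on crowded cells. Since $\sum_j\varphi_j\le2$, the Cauchy–Schwarz inequality gives
$$\int_0^1\tilde a=\frac1{4k}\sum_j\tilde w_j\ge\frac{(k-1)^2}{4k(3k-1)}\ge\frac1{40}. \tag{3}$$

**Risk sets.** Let $\omega_\beta(x)=1/(1+e^{\beta^\top x})$ and $\sigma_\beta(x)=\omega_\beta(x)e^{\beta^\top x}$. Both lie in $(0,1)$. For a function $f$ of the covariates, define
$$\tilde S(t)=\tilde P[\sigma_\beta\mathbf 1\{y\ge t\}],\qquad \tilde\mu(t)=\frac{\tilde P[\sigma_\beta f\,\mathbf 1\{y\ge t\}]}{\tilde S(t)}\quad(t\le\tau).$$
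Set $\tilde\mu=0$ after $\tau$. If $\tilde S(\tau)=0$, the estimators at level $k$ return $0$. We write $a,w_j,S,\mu$ for the same quantities computed from $P$.

**Smoothing.** Let $t_l=lh$, and let $\chi_l(t)=(1-|t-t_l|/h)_+$, with support $J_l=[t_{l-1},t_{l+1}]$. Sums over $l$ run over the knots in the interior of some cell, so each $J_l$ lies in one cell. Cell midpoints are knots, and hence $\tilde a=\sum_l\tilde a(t_l)\chi_l$.

Let $\pi_l$ minimize $\int\chi_l\tilde S(\tilde\mu-\pi)^2\,dt$ over polynomials $\pi$ of degree at most $\lfloor s\rfloor$. Put
$$M=\sum_l\tilde a(t_l)\chi_l\pi_l .$$
The *tapered score* is
$$\tilde U(\beta,f)=\tilde PG,\qquad G(z)=\zeta\,\omega_\beta(x)\{\tilde a(y)f(x)-M(y)\}. \tag{4}$$
It is linear in $f$.

## 3. Formulation of a Tapered Cox Estimator

### 3.1. Minimax Rate

Let $\mathcal F=\{x\mapsto\operatorname{clip}(v^\top x):\|v\|\le1\}$, and define
$$\hat\beta_k\in\arg\min_{\beta\in\mathcal B}\ \sup_{f\in\mathcal F}|\tilde U(\beta,f)|.$$
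Let $K_0$ be the constant in (13) below. Among the levels with $k^m\le\sqrt{N/d}$, let $\hat k$ be the largest $k$ such that
$$\|\hat\beta_k-\hat\beta_{k'}\|\le2K_0(k')^{-m}\quad\text{for all levels }k'\le k. \tag{5}$$
The estimator is $\hat\beta=\hat\beta_{\hat k}$, or $0$ if there is no such level. It does not use $\epsilon$ or $\eta$.

**Theorem 1 (Minimax Rate).** *For all $N$, $d$, $\epsilon$ and $\eta$,*
$$\mathcal R\asymp\min\Big\{1,\ \sqrt{d/N}+\eta+\epsilon^{m/(m+1)}\Big\}.$$
*Moreover, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|\hat\beta-\beta_*\|\lesssim\rho:=\sqrt{\frac{d+\log(1/\alpha)}N}+\eta+\epsilon^{m/(m+1)}.$$

**Proof.** The proof has two phases. We first analyze the estimator, and then construct pairs of models that no estimator can distinguish.

#### Phase I: Upper bound

Fix a level $k$ with $\delta\ge\sqrt{d/N}$. Let $\mathcal G$ consist of the functions $1$, $\omega_\beta$, $\sigma_\beta$, $\omega_\beta f$ and $\sigma_\beta f$, for $\beta\in\mathcal B$ and $f\in\mathcal F$. They are bounded by $1$ and are $O(1)$-Lipschitz.

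Consider the products $\xi g(x)\mathbf 1\{y\in I\}$, where $g\in\mathcal G$, $I$ is an interval, and $\xi\in\{1,\zeta,\zeta a(y)\}$. The function $a$ is deterministic. Each product therefore has a bounded number of factors, drawn from bounded VC-subgraph classes of index $O(d)$. The uniform $L^2$ entropy at scale $r\le1$ is $O(d\log(2/r))$. The entropy integral bound then gives an expected supremum of $|\hat P-P|$ over this class of $O(\sqrt{d/N})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, the supremum is $O(\delta)$ on an event $\mathcal E_k$ of probability at least $1-e^{-2N\delta^2}$.

A function of bounded variation is a difference of monotone functions, whose upper level sets are intervals. Thus, on $\mathcal E_k$,
$$\big|(\hat P-P)[\xi g(x)b(y)]\big|\lesssim\delta\|b\|_{BV} \tag{6}$$
for all $\xi$, $g$ and $b$ simultaneously. In particular, $b$ may depend on the recorded data.

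We compare $\tilde U$ with
$$U(\beta,f)=P\big[\zeta\,\omega_\beta(x)\,\tilde a(y)\{f(x)-\mu(y)\}\big].$$
Write $u=\beta_*-\beta$. By (A3), there is probability at least $1/2$ that both $|\beta^\top x|$ and $|\beta_*^\top x|$ are $O(1)$. Together with (2), this gives $S(t)\ge S(1)\gtrsim1$.

**Lemma 2 (Identification).** *Let $\tilde a$ be any function with values in $[0,1]$ and integral at least $1/40$. For $\beta\in\mathcal B$,*
$$|U(\beta,f)|\lesssim\|u\|\,(Pf^2)^{1/2}.$$
*There is a constant $L\ge1$ with the following property. If $u\ne0$ and $v=u/\|u\|$, then $U(\beta,f)\gtrsim\|u\|$ both for $f(x)=v^\top x$ and for $f(x)=\operatorname{clip}(v^\top x/L)$.*

*Proof of Lemma 2.* Let $z^\circ$ be an independent copy of $z$. We have $\omega_\beta e^{\beta_*^\top x}=\sigma_\beta e^{u^\top x}$. Identity (1) and the two-copy formula for a covariance give
$$U(\beta,f)=\int_0^1\frac{\tilde a\lambda}{2S}\,\mathbb E\Big[\mathbf 1\{y,y^\circ\ge t\}\,\sigma_\beta(x)\sigma_\beta(x^\circ)\big(e^{u^\top x}-e^{u^\top x^\circ}\big)\big(f(x)-f(x^\circ)\big)\Big]dt.$$
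By (A3), the difference of exponentials has $L^2$ norm $O(\|u\|)$. Cauchy–Schwarz gives the upper bound.

For the two stated choices of $f$, the expression in brackets is nonnegative. By (A3) and the Paley–Zygmund inequality, $|v^\top(x-x^\circ)|\ge B^{-1/2}$ with probability $\gtrsim1$. Choose $L$ so large that this event keeps half of its probability when we also require the inner products of $x$ and $x^\circ$ with $v$, $\beta$ and $\beta_*$ to lie in $[-L,L]$. On the resulting event, $\sigma_\beta(x)\sigma_\beta(x^\circ)\gtrsim1$, and the product of the two differences is at least $e^{-2L}\|u\|/(BL)$. By (2), $y=y^\circ=1$ has conditional probability $\gtrsim1$ there. Integrating over $t$ gives the lower bound. ∎

**Lemma 3 (Stability).** *There is a constant $k_0$ with the following property. If $k\ge k_0$, $k\epsilon+\eta\le\delta$ and $\mathcal E_k$ holds, then for all $\beta\in\mathcal B$ and $f\in\mathcal F$,*
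$$|\tilde U(\beta,f)-U(\beta,f)|\lesssim\delta+h\|u\|.$$

*Proof of Lemma 3.* We use $N^{-1}\sum_{i\notin\mathcal O}\Delta_i\le\epsilon$, which follows from Hölder's inequality.

*Step 1: Risk sets.* For $g\in\mathcal G$ and $i\notin\mathcal O$,
$$\int_0^1\big|g(\tilde x_i)\mathbf 1\{\tilde y_i\ge t\}-g(x_i)\mathbf 1\{y_i\ge t\}\big|\,dt\lesssim\Delta_i .$$
Outliers contribute $O(\eta)$ in total. By (6), the numerator and denominator of $\tilde\mu$ are therefore within $O(\delta)$ of those of $\mu$ in $L^1$.

At most a fraction $k\epsilon+\eta$ of the records can move from $y=1$ to below $\tau$. Hence $\tilde S(\tau)\ge S(1)-O(\delta)\gtrsim1$ when $k_0$ is large. It follows that
$$\|\tilde S-S\|_1+\int_0^\tau|\tilde\mu-\mu|\lesssim\delta, \tag{7}$$
and that
$$|\tilde\mu|\le1,\qquad|\tilde\mu(t)-\tilde\mu(t')|\lesssim\tilde P(t\le y<t')\quad(t<t'\le\tau). \tag{8}$$
In particular, $\|\tilde\mu\|_{BV}\lesssim1$.

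*Step 2: Local fits.* Let $\nu_l=\tilde P(y\in J_l)$, so that $\sum_l\nu_l\le3$. The weight $\chi_l\tilde S$ is comparable to $\chi_l$. Rescale $J_l$ to $[-1,1]$, and recall that all norms on polynomials of bounded degree are equivalent. The weighted projection $\pi$ of any function $b$ thus satisfies
$$\sup_{J_l}\big(|\pi|+h|\pi'|\big)\lesssim\sup_{J_l}|b|. \tag{9}$$
Apply this to $b=\tilde\mu-\tilde\mu(t_l)$ and use (8). We obtain
$$\sup_{J_l}\big(|\pi_l-\tilde\mu|+h|\pi_l'|\big)\lesssim\nu_l. \tag{10}$$
Define the remainder
$$R=M-\tilde a\tilde\mu=\sum_l\tilde a(t_l)\chi_l(\pi_l-\tilde\mu).$$
By (8) and (10), its $l$th term has $L^1$ norm $O(h\nu_l)$ and $BV$ norm $O(\nu_l)$. Therefore
$$\|R\|_1\lesssim h,\qquad\|R\|_{BV}\lesssim1. \tag{11}$$

The function $M$ is continuous and piecewise polynomial. Between knots,
$$M'=\tilde a'\tilde\mu+\sum_l\tilde a(t_l)\{\chi_l'(\pi_l-\tilde\mu)+\chi_l\pi_l'\}.$$
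Hence $|M'|\lesssim k+D$, where $D=h^{-1}\sum_l\tilde a(t_l)\nu_l\mathbf 1_{J_l}$.

The taper now enters. If $J_l\subset I_j$, then $\tilde a(t_l)\nu_l\le\tilde w_j\tilde P\varphi_j\le1/k$. Consequently
$$\|D\|_1\lesssim1,\qquad\sup D\lesssim\frac1{kh}\lesssim k^p. \tag{12}$$

*Step 3: Transport error.* The function $G$ in (4) is bounded, so outliers change its average by $O(\eta)$. For $i\notin\mathcal O$,
$$|G(\tilde z_i)-G(z_i)|\lesssim k\Delta_i+\zeta_i\Big|\int_{y_i}^{\tilde y_i}D\Big|.$$
This also covers a changed event indicator, because then $\Delta_i\ge1$. The first term averages to at most $k\epsilon\le\delta$. For the second term we separate long moves from short ones.

If $\Delta_i>\delta$, then by (12) the integral is $O(k^p\Delta_i^p\delta^{1-p})$. These indices contribute $O((k\epsilon)^p\delta^{1-p})=O(\delta)$.

If $\Delta_i\le\delta$, the integral is at most $V(y_i)$, where $V(t)=\int_{t-\delta}^{t+\delta}D$. By (12), $\|V\|_1\lesssim\delta$ and $\|V\|_{BV}\lesssim1$. Event times have a bounded density, so (6) gives
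$$\hat P[\zeta V(y)]\lesssim\|V\|_1+\delta\lesssim\delta.$$
Altogether, $|(\tilde P-\hat P)G|\lesssim\delta$.

*Step 4: Sampling error.* The variation of $\tilde a$ grows with $k$, but $\tilde a$ is close to the deterministic taper $a$. Each $\varphi_j$ is $k$-Lipschitz and has $BV$ norm at most $3$, so $|(\tilde P-P)\varphi_j|\lesssim\delta$. Since $m\ge2$,
$$\|\tilde a-a\|_{BV}\lesssim\sum_j|\tilde w_j-w_j|\le k\sum_j|(\tilde P-P)\varphi_j|\lesssim k^2\delta\le1.$$
Write
$$G=\zeta a\,\omega_\beta(f-\tilde\mu)+\zeta(\tilde a-a)\,\omega_\beta(f-\tilde\mu)-\zeta\omega_\beta R.$$
By (8) and (11), each term is a sum of at most two functions of the form in (6), with $\|b\|_{BV}\lesssim1$. Hence $|(\hat P-P)G|\lesssim\delta$.

*Step 5: Bias.* Let $S_*(t)=P[\omega_\beta e^{\beta_*^\top x}\mathbf 1\{y\ge t\}]$. By (A3), $\sup|S_*-S|\lesssim\|u\|$. Using (1), and then (7) and (11),
$$U-PG=\int\lambda S_*\{R+\tilde a(\tilde\mu-\mu)\}=\int\lambda\tilde SR+O(\delta+h\|u\|).$$
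Let $q_l$ be the polynomial that approximates $\lambda$ on $J_l$ in (A1). The normal equations for $\pi_l$ give $\int q_l\chi_l\tilde S(\pi_l-\tilde\mu)=0$. By (10),
$$\Big|\int\lambda\tilde SR\Big|\le\sum_l\int|\lambda-q_l|\,\chi_l\,|\pi_l-\tilde\mu|\lesssim h^{s+1}\sum_l\nu_l\lesssim\delta.$$
Adding the errors from Steps 3–5 proves the lemma. ∎

We now combine the two lemmas. Since $U(\beta_*,\cdot)=0$, Lemma 3 and the definition of $\hat\beta_k$ give $\sup_f|\tilde U(\hat\beta_k,f)|\lesssim\delta$. By (3), Lemma 2 applies, and so
$$\|\hat\beta_k-\beta_*\|\lesssim\delta+h\|\hat\beta_k-\beta_*\|.$$
After enlarging $k_0$, the last term can be absorbed. For $k<k_0$, the trivial bound $2B$ is already $O(\delta)$. Thus there is a constant $K_0$ such that
$$\|\hat\beta_k-\beta_*\|\le K_0k^{-m}\quad\text{on }\mathcal E_k,\text{ whenever }k\epsilon+\eta\le k^{-m}. \tag{13}$$

If $2\rho>2^{-m}$, the upper bound is trivial. Otherwise, let $k_*$ be the largest level with $k_*^{-m}\ge2\rho$. Every level $k\le k_*$ satisfies $k^{-m}\ge\sqrt{d/N}$ and $\eta\le k^{-m}/2$. It also satisfies
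$$k\epsilon\le k\,(k^{-m}/2)^{(m+1)/m}\le k^{-m}/2.$$
The probability that some $\mathcal E_k$ with $k\le k_*$ fails is at most
$$\sum_{i\ge0}\exp\{-8\cdot16^i(d+\log(1/\alpha))\}\le\alpha/3.$$
When none fails, (13) shows that $k_*$ passes the test (5). Hence $\hat k\ge k_*$, and $\|\hat\beta-\beta_*\|\le3K_0k_*^{-m}\lesssim\rho$.

#### Phase II: Lower bound

Let $x$ be uniform on $\{-1,1\}^d$, which satisfies (A3).

We use the following two-point argument. Suppose that two laws in the model admit a coupling with $\mathbb E\|z-z^\circ\|^p\le\epsilon^p/2$. Under the first law, the adversary applies the coupling to the sample, unless doing so would exceed the budget. Under the second law, it does nothing. By Markov's inequality, the two distributions of the recorded data are within total variation $1/2$. Under one of them, with probability at least $1/4$, any estimator errs by at least half the distance between the two coefficient vectors. The same conclusion holds for a coupling with $\Pr(z\ne z^\circ)\le\eta/2$.

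*The terms $\sqrt{d/N}$ and $\eta$.* Take $\lambda=1$ and $C=1$, and write $P_\beta$ for the law with coefficient $\beta$. Censoring cannot increase divergence, so for $\|\beta\|\le1$,
$$\mathrm{KL}(P_\beta\,\|\,P_0)\le\mathbb E[\beta^\top x-1+e^{-\beta^\top x}]\le\|\beta\|^2.$$
Pinsker's inequality and a maximal coupling, with $\|\beta\|=\eta/2$, give $\mathcal R\gtrsim\eta$.

Next take a $1/3$-separated subset of the unit ball that contains $0$ and has at least $3^d$ points. Scale it by a small multiple of $\min\{1,\sqrt{d/N}\}$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives $\mathcal R\gtrsim\min\{1,\sqrt{d/N}\}$.

*The Wasserstein term.* Let $\epsilon>0$, and let $k\ge1$ be any integer. For a small constant $c_0\le1/10$, put
$$\ell=1/k,\qquad h=k^{-(p+1)},\qquad b=c_0\min\{k^{-m},k\epsilon\}.$$
Divide $[0,1]$ into $k$ cells of length $\ell$, with midpoints $v_1,\dots,v_k$. Fix a smooth $\psi$, supported in $(-1/2,1/2)$, with $0\le\psi\le\psi(0)=1$. Define
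$$H(t)=b\sum_j\psi\big((t-v_j)/h\big).$$
For a number $\theta\in[1/2,1]$ chosen below, we define two laws by their hazards:

| | $x_1=-1$ | $x_1=+1$ |
|---|---|---|
| $P^0$ | $1$ | $1$ |
| $P^1$ | $1+H'(t)$ | $\theta\,(1+H'(t))$ |

Both are Cox models. Their first coefficients are $0$ and $\frac12\log\theta$, and their other coefficients vanish. The baseline hazard of $P^1$ is $\sqrt\theta(1+H')$.

To check (A1), note that $b\le c_0h^{s+1}$. Thus $\sup|H^{(n)}|\lesssim c_0h^{s+1-n}$ for $n\le\lfloor s\rfloor+2$, and $|H'|\le1/2$ for small $c_0$. If $|I|\ge h$, approximate $H'$ on $I$ by zero. If $|I|<h$, use its Taylor polynomial of degree $\lfloor s\rfloor$. In both cases the error is $O(c_0|I|^s)$.

Subjects with $x_1=-1$ have $C=1$. Among subjects with $x_1=+1$, we censor at each $v_j$ a mass equal to $\ell/4$ times the mass that entered that cell. Under $P^1$, this corresponds to the conditional censoring probability
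$$(\ell/4)\,e^{\theta(\ell/2+b)}\le\ell/2.$$
Under $P^0$, the same formula holds with $(\theta,b)=(1,0)$. All remaining subjects have $C=1$. Hence $P(C=1\mid x)\ge(1-\ell/2)^k\ge1/2$, and (A2) holds.

In the group $x_1=+1$, the fraction of those entering a cell who are still at risk at its end is
$$\Phi(\theta,b)=e^{-\theta\ell}-\frac\ell4\,e^{-\theta(\ell/2-b)}$$
under $P^1$, and $\Phi(1,0)$ under $P^0$. We have
$$\Phi(1,0)-\Phi(1,b)=\frac\ell4e^{-\ell/2}(e^b-1)\asymp\ell b,$$
and $\ell/5\le-\partial_\theta\Phi(\theta,b)\le\ell$ for $\theta\in[1/2,1]$. For small $c_0$, we can therefore choose $\theta$ such that
$$\Phi(\theta,b)=\Phi(1,0),\qquad1-\theta\asymp b. \tag{14}$$

By induction over the cells, the two laws now have the same mass at risk at every cell boundary, and the same censored mass at every censoring time. This also holds in the group $x_1=-1$, because $H$ vanishes at cell boundaries.

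Fix either group, and let $Z^i(t)=P^i(y>t\mid x)$. In the group $x_1=+1$, on a cell $[t_0,t_0+\ell]$,
$$Z^1(t)=\begin{cases}Z^1(t_0)\,e^{-\theta(t-t_0+H(t))}&\text{before the midpoint},\\[2pt] Z^1((t_0+\ell)-)\,e^{\theta(t_0+\ell-t-H(t))}&\text{after the midpoint}.\end{cases}$$
The same formulas give $Z^0$ when $\theta=1$ and $H=0$. In the group $x_1=-1$, $Z^1(t)=e^{-t-H(t)}$ and $Z^0(t)=e^{-t}$ for $t<1$. In both groups, therefore,
$$|Z^1(t)-Z^0(t)|\lesssim b\ell+H(t).$$

Let $F^i(t)=P^i(y\le t,\zeta=1\mid x)$. The censored masses agree, so $F^1-F^0=Z^0-Z^1$ and $F^1(1)=F^0(1)$. The densities of $F^0$ and $F^1$ are bounded above and below by positive constants.

Couple the two laws as follows. Keep all covariates, indicators and censored times fixed, and move each event time $t$ to $(F^1)^{-1}(F^0(t))$. Its displacement is $O(b\ell+H(t))$. The expected $p$th power of the displacement is thus
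$$O\big((b\ell)^p+b^pkh\big)=O\big((b/k)^p\big)=O\big((c_0\epsilon)^p\big),$$
which is at most $\epsilon^p/2$ for small $c_0$. By (14), the coefficients differ by $\gtrsim b$. We conclude that
$$\mathcal R\gtrsim\min\{k^{-m},k\epsilon\}, \tag{15}$$
using only $k$ censoring times before the end of the study. Taking $k=\lceil\epsilon^{-1/(m+1)}\rceil$ completes the proof. ∎

The last construction changes only event times. The fractional exponent therefore arises even when all covariates, event indicators and censoring times are recorded correctly.

### 3.2. Tractable Form

The supremum over $\mathcal F$ is expensive in high dimension. To avoid it, let $\tilde{\mathbf U}(\beta)\in\mathbb R^d$ have coordinates $\tilde U(\beta,x_j)$, one for each coordinate function $x_j$. Starting from $0$, iterate
$$\beta\leftarrow\operatorname{Proj}_{\mathcal B}\big(\beta+\gamma\tilde{\mathbf U}(\beta)\big) \tag{16}$$
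with a constant step size $\gamma$.

**Theorem 4 (Near-Linear Time).** *Iteration (16), with the level selected as in (5), gives an estimator that uses $O(Nd\log^2N)$ arithmetic operations, comparisons and exponentials. It does not use $\epsilon$ or $\eta$. With probability at least $1-\alpha$, its error is*

1. *$O(\rho)$ if $\|x\|\le B$ almost surely and the recorded covariates are first projected onto this ball;*
2. *$O\big(\rho\sqrt{\log(e+1/\rho)}\big)$ under (A1)–(A3) alone, if $\eta=0$.*

**Proof.** The projection in case 1 does not increase any $\Delta_i$. Work under the hypotheses of Lemma 3, and define $\mathbf U$ from $U$ in the same way as $\tilde{\mathbf U}$. For $\|v\|\le1$, write
$$v^\top x=A\operatorname{clip}(v^\top x/A)+g_v(x),\qquad|g_v(x)|=(|v^\top x|-A)_+ .$$

In case 1, take $A=B$. Then $g_v$ vanishes on the supports of $P$ and $\tilde P$.

In case 2, take $A\ge1$ with $A\asymp\sqrt{\log k}$, large enough that $(Pg_v^2)^{1/2}\le\delta$. Lemma 2 gives $|U(\beta,g_v)|\lesssim\delta$. The risk-set mean of $g_v$ is $O(\tilde P|g_v|)$ on $[0,\tau]$, so (9) yields
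$$|\tilde U(\beta,g_v)|\lesssim\tilde P|g_v|\le\hat P|g_v|+\epsilon.$$
The process $v\mapsto(\hat P-P)|g_v|$ vanishes at $0$, and its increments have sub-Gaussian norm $O(\|v-v'\|/\sqrt N)$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its supremum is $O(\delta)$ with probability at least $1-2e^{-2N\delta^2}$. On this event, $|\tilde U(\beta,g_v)|\lesssim\delta$.

In both cases, linearity and Lemma 3 now give
$$\|\tilde{\mathbf U}(\beta)-\mathbf U(\beta)\|\lesssim A(\delta+h\|u\|).$$
By Lemma 2, $u^\top\mathbf U\ge c_1\|u\|^2$ and $\|\mathbf U\|\le K_1\|u\|$. With $\gamma=c_1/K_1^2$,
$$\|u-\gamma\mathbf U\|^2\le(1-c_1^2/K_1^2)\|u\|^2.$$
Projection is nonexpansive, and $Ah\to0$ as $k\to\infty$. For $k$ above a constant, each step therefore reduces $\|u\|$ to at most $(1-c_2)\|u\|+O(A\delta)$. After $O(\log k)$ steps the error is $O(A\delta)$. For smaller $k$, this bound is trivial.

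Use this error bound, which decreases with $k$, in place of $K_0k^{-m}$ in (5). The selection argument of Theorem 1 then applies, with failure probability at most three times as large.

After one sort, the risk-set sums are cumulative sums. There are $O(k^m)=O(\sqrt N)$ knots, and each local fit requires only integrals of polynomials against step functions. One iteration therefore costs $O(Nd)$. There are $O(\log N)$ levels, each with $O(\log N)$ iterations. ∎

Case 1 is the bounded setting of Jin et al. (2025). Together with (A3) it forces $d\le B^3$, so the dimension enters through the constant. Case 2 places no restriction on $d$.

## 4. Comparisons

This section compares the optimal rate with the performance of existing estimators, and then across censoring designs.

### 4.1. Cox, Penalized Cox and DRL-Cox

For $d=1$, consider objectives of the form
$$\mathcal L(\beta)=\operatorname{pen}(|\beta|)+\frac1N\sum_i\tilde\zeta_i\max_{t\in\mathcal T_i}\Big\{\log\Big(\iota e^{\beta\tilde x_i}+\sum_{j:\tilde y_j\ge t}e^{\beta\tilde x_j}\Big)-\beta\tilde x_i-\kappa_{i,t}\Big\}. \tag{17}$$
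Here $\operatorname{pen}$ is nondecreasing, $\iota\in\{0,1\}$, each $\mathcal T_i\subset[0,\tilde y_i]$ is finite and nonempty, and the $\kappa_{i,t}$ are real numbers. All of these may depend on the data.

The choice $\iota=0$ and $\mathcal T_i=\{\tilde y_i\}$ gives the Cox, ridge, lasso and elastic net estimators. DRL-Cox has the form (17) once its time multiplier is fixed at its optimal value. For it, $\iota=1$ and $\mathcal T_i$ consists of recorded durations up to $\tilde y_i$. This covers every radius, every ground norm, and the reduced constraint set that Jin et al. use in practice. As in their loss function, tied durations enter a risk set together.

**Theorem 5 (Suboptimality).** *There is a single law $P$, with a constant baseline hazard and $\beta_*=1$, with the following property. For every sufficiently small $\epsilon>0$, there is an adversary with $\eta=0$ such that, almost surely for all large $N$, every minimizer of every objective (17) satisfies*
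$$\beta\le\beta_*-c_3\,\epsilon^{p/(p+1)}.$$

Since $m\ge p+1$, this error is polynomially larger than $\epsilon^{m/(m+1)}$ for every $s$ and $p$.

**Proof.** Let $x$ be uniform on $\{0,1\}$, and let $\lambda=1$. Subjects with $x=1$ have $C=1/2$ with probability $1/2$. All other subjects have $C=1$.

Put $w=(\epsilon^p/4)^{1/(p+1)}$. The adversary subtracts $w$ from every event time in $(1/2,1/2+w]$, unless this exceeds the budget. The event density is at most $e$, so the cost converges almost surely to at most $e\,w^{p+1}<\epsilon^p$. The move is therefore made for all large $N$. Let $Q$ be the law of a record after the move, and define
$$\bar x_Q(\beta,t)=\frac{Q[xe^{\beta x}\mathbf 1\{y\ge t\}]}{Q[e^{\beta x}\mathbf 1\{y\ge t\}]},\qquad\Gamma(\beta)=Q[\zeta\{\bar x_Q(\beta,y)-x\}].$$

We first show that $\bar x_Q(\beta,\cdot)$ is nonincreasing. It suffices to show that the risk set loses group $1$ at least as fast as group $0$.

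- Outside $(1/2-w,1/2+w]$, the event hazards of groups $1$ and $0$ are $e$ and $1$.
- On $(1/2-w,1/2]$, the first is at least $e$, and the second is at most $2+O(w)<e$.
- On $(1/2,1/2+w]$, both are zero.
- Before time $1$, only group $1$ is censored.

This proves the claim. The function $\bar x_P(\beta,\cdot)$, defined in the same way from $P$, is also nonincreasing.

We next bound $\Gamma(1)$ from below. The difference $\bar x_Q(1,\cdot)-\bar x_P(1,\cdot)$ is $O(w)$. It vanishes outside $(1/2-w,1/2+w]$, an interval that carries event mass $O(w)$. Replacing $\bar x_Q$ by $\bar x_P$ thus changes $\Gamma(1)$ by $O(w^2)$.

By (1), $P[\zeta\{\bar x_P(1,y)-x\}]=0$. The moved events have mass $\gtrsim w$. Each of them moves backward across $1/2$, where $\bar x_P(1,\cdot)$ has a downward jump of fixed size. Hence $\Gamma(1)\ge c_4w$ for small $w$. Since $0\le\Gamma'\le1/4$, the point $\beta_1=1-c_4w>0$ satisfies $\Gamma(\beta_1)>0$.

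Each expression in braces in (17) is convex in $\beta$. Its derivative at $\beta_1$ is, by the Glivenko–Cantelli theorem and uniformly in $i$ and $t$,
$$\bar x_Q(\beta_1,t)-\tilde x_i+o(1)\ \ge\ \bar x_Q(\beta_1,\tilde y_i)-\tilde x_i-o(1).$$
The penalty is nondecreasing for $\beta\ge\beta_1$. Thus, for all large $N$ and all $\beta>\beta_1$,
$$\mathcal L(\beta)-\mathcal L(\beta_1)\ge(\beta-\beta_1)\{\Gamma(\beta_1)-o(1)\}>0.$$
Every minimizer is therefore at most $\beta_1$. ∎

The proof shows why the radius cannot help in this example. The inner maximization in DRL-Cox moves events earlier, which is the direction in which the data have already been corrupted.

### 4.2. Scheduled Visits and Independent Censoring

Many cohorts have a known visit schedule. The next result measures the effect of the number of visits.

**Theorem 6 (Role of Censoring).**

1. *Let $\mathcal V\subset[0,1)$ be a known set of at most $J$ times. Suppose that, outside $\mathcal V\cup\{1\}$, the law of $C$ given $x$ has a density bounded by $B$. The minimax error, for the worst such $\mathcal V$, is of order*
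$$\min\Big\{1,\ \sqrt{d/N}+\eta+\min\{(J+1)\epsilon,\ \epsilon^{m/(m+1)}\}\Big\}.$$
2. *If $C$ is independent of $x$, with an otherwise unrestricted law satisfying (A2), the minimax error is of order $\min\{1,\sqrt{d/N}+\eta+\epsilon\}$.*

**Proof.** In case 2, put $\mathcal V=\emptyset$ and $J=0$. By Theorem 1, the upper bound follows once we attain the error
$$\delta=\sqrt{d/N}+\eta+(J+1)\epsilon,$$
and we may assume that $\delta$ is small. Use the deterministic taper
$$a(t)=\min\big\{1,\ 8(J+1)\operatorname{dist}(t,\mathcal V\cup[1/2,1])\big\}.$$
Its integral is at least $1/4$. For this $a$ and $\delta$, (6) holds with probability at least $1-e^{-2}>4/5$. Step 1 of Lemma 3 applies with $\tau=1/2$.

Let $\mathcal M$ be the class of functions on $[0,1/2]$ that are bounded by $1$, have variation at most $K_2$, and are $K_2$-Lipschitz on each open interval between visits. For a suitable constant $K_2$, we have $\mu\in\mathcal M$. In case 1, this holds because $y$ has a bounded density between visits. In case 2, the factor $P(C\ge t)$ cancels from the ratio that defines $\mu$, and $T$ has a bounded density on $[0,1]$.

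Choose $\hat\mu\in\mathcal M$ within $\delta$ of minimizing the $L^1$ distance to $\tilde\mu$. By (7), $\int_0^{1/2}|\hat\mu-\mu|\lesssim\delta$. In (4), use $a$ in place of $\tilde a$, and let $M=a\hat\mu$.

Because $a$ vanishes at the visits, $G$ is bounded and $O(J+1)$-Lipschitz. Hence $|(\tilde P-\hat P)G|\lesssim\delta$. Also, (6) gives $|(\hat P-P)G|\lesssim\delta$, and (1) gives $|PG-U|\lesssim\delta$. By Lemma 2, any $\beta\in\mathcal B$ within $\delta$ of minimizing $\sup_{f\in\mathcal F}|\tilde U(\beta,f)|$ has error $O(\delta)$.

For the lower bounds, the constructions for $\sqrt{d/N}$ and $\eta$ use $C=1$, so they apply in both cases. In the same family, take $\beta_*=(1,0,\dots,0)$ and multiply $x_1$ by $1+\epsilon$. This moves every record by $\epsilon$. It produces another law in the model, whose first coefficient is $1/(1+\epsilon)$. Hence the minimax error is $\gtrsim\epsilon$. Finally, for $J\ge1$, apply (15) with $k=\min\{J,\lceil\epsilon^{-1/(m+1)}\rceil\}$. ∎

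## 5. Conclusion and Further Direction

The cost of Wasserstein contamination in Cox regression is governed by the censoring design. In general it is $\epsilon^{m/(m+1)}$, and no finite smoothness of the baseline hazard makes it linear. Gross outliers cost only their frequency, so many small errors in dates can do more harm than a few large errors with the same order-one transport cost. The partial likelihood and its Wasserstein-robust version both miss the optimal exponent, while a tapered and smoothed score attains it.

The results have limits. The constants are not optimized, and the estimators use $B$, $s$ and $p$. On clean data they have the optimal rate, but we do not claim semiparametric efficiency. We have not evaluated them numerically.

Two questions remain open. The first is whether a polynomial-time method can attain the exact rate of Theorem 1 in growing dimension with outliers present. The second is how the exponent changes under left truncation or time-dependent covariates, where the risk sets have further discontinuities.
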